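\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\begin{document}
\title{Distributed Task Management in Fog Computing: A Short Proof of Convergence to Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fog computing, self-interested nodes request shares of offloaded tasks and observe only a noisy value of their own utility. Cheng and Maghsudi modeled this interaction as a game. They stated that two strategies, bandit gradient ascent with momentum and Lipschitz bandit with initialization, lead the nodes to its unique Nash equilibrium. We give a short, self-contained proof under the assumption, also made in their analysis, that the efficiency indices exceed $1/2$. The proof rests on one inequality. If each node is weighted by the inverse of its marginal reward at equilibrium, the total gain from switching to the equilibrium requests dominates the squared distance to the equilibrium. Uniqueness and convergence both follow at once. Together with direct proofs of the two regret bounds, the inequality gives a time-averaged mean squared distance of $\mathcal{O}(T^{-1/4})$ over $T$ rounds.
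\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{og} computing moves computation to devices near the user. These devices, called fog nodes, differ in efficiency, pursue their own interests, and keep their parameters private. They must therefore learn a stable division of the tasks from their own rewards.

Cheng and Maghsudi \cite{cheng} describe this process as a repeated game with proportional allocation and bandit feedback. They propose two strategies: bandit gradient ascent with momentum (BGAM) and Lipschitz bandit with initialization (LBWI). Their main theorem \cite[Prop.~8]{cheng} states that if every node follows one of them, the game converges to its unique Nash equilibrium. The argument builds on seven propositions. It imports results on diagonal strict concavity \cite{rosen}, socially concave games \cite{evendar}, gradient smoothing \cite{flaxman}, momentum \cite{lucas}, estimation of Lipschitz constants \cite{bubeck}, and EXP3 \cite{auer}. It also has a gap, since the game is not socially concave in the sense that \cite{evendar} requires (Remark~\ref{rem:social}).

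We prove the theorem using elementary calculus and probability, without invoking any of these results. The contributions are as follows.
\begin{itemize}
\item We replace both social concavity and diagonal strict concavity by one inequality, obtained by adding two tangent-line bounds and the first-order condition of each node. It gives uniqueness and turns regret bounds into convergence rates.
\item We bound the regret directly, by $\mathcal{O}(T^{3/4})$ for BGAM and $\tilde{\mathcal{O}}(T^{2/3})$ for LBWI. The bounds stated in \cite{cheng} are $\tilde{\mathcal{O}}(T^{3/4})$ and $\tilde{\mathcal{O}}(T^{5/6})$. We allow Gaussian noise and adaptive opponents, and need no bound on Hessians.
\item The convergence proof covers the game with a barrier to entry and the game without one, where the utilities are discontinuous.
\end{itemize}
We keep the hypothesis that the efficiency indices exceed $1/2$. In \cite{cheng} it is introduced in the proof of Proposition~2, on which the main theorem depends. We claim no convergence without it, and Remark~\ref{rem:rho} shows that it cannot simply be dropped from an argument based on regret. The only other instances we exclude have infinitely many equilibria, so that the statement is false for them (Remark~\ref{rem:deg}).

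\textbf{Section~\ref{sec:rel}} reviews earlier work, and \textbf{Section~\ref{sec:model}} gives the model. \textbf{Section~\ref{sec:pf}} states the central inequality. \textbf{Section~\ref{sec:nr}} contains the regret bounds and the convergence theorem. \textbf{Section~\ref{sec:concl}} concludes, and the proofs are in the \textbf{Appendix}.

\section{Related Work}\label{sec:rel}
Equilibria of proportional allocation are well understood. Johari and Tsitsiklis \cite{johari} study concave valuations, and they linearize the valuations at the equilibrium shares to bound the loss of efficiency. We use the same linearization for a different purpose. Our existence proof is the share-function method of Cornes and Hartley \cite{cornes}.

The closest work on learning is that of \textit{Even-Dar et al.} \cite{evendar}. They add the players' regrets with fixed weights and use convexity in the opponents' actions, which covers proportional allocation with linear valuations. Hart and Mas-Colell \cite{hart} relate this argument to the uniqueness of coarse correlated equilibrium. Sandomirskiy and Wincelberg \cite{sw} characterize the finite games whose only coarse correlated equilibrium is a given pure profile, and they give applications to two-player contests. Their condition amounts to the positivity of a weighted sum of gains from deviating to that profile, which is the form our inequality takes. For nonlinear valuations, \textit{Ben Mazziane et al.} \cite{mazziane} prove convergence of gradient methods under a condition that they verify for logarithmic utilities. Ghosh \cite{ghosh} proves convergence of continuous best-response dynamics for concave valuations. Neither result covers the bandit strategies considered here.

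Our regret proofs adapt known techniques. For BGAM, we use the one-point estimator of \cite{flaxman}, the telescoping sum of Zinkevich \cite{zinkevich}, and the summation by parts with which \textit{Alacaoglu et al.} \cite{alacaoglu} handle constant momentum. For LBWI, we use the potential argument of \cite{auer}. The exponent $2/3$ for EXP3 on a grid is due to Kleinberg \cite{kleinberg}.

What we add is the choice of weights that makes the inequality hold for the nonlinear rewards of \cite{cheng}, and a short proof that it does.

\section{System Model}\label{sec:model}
There are $K\ge2$ fog nodes and $M$ tasks. In \cite{cheng}, utilities are additive over tasks, and each node runs a separate copy of its strategy for each task, with the feedback of that task. Equilibria of the full game are thus products of single-task equilibria, and squared distances add. We fix one task and omit its index.

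Node $k$ requests $x_k\in[0,1]$ and receives the share
\begin{gather*}
a_k=\frac{x_k}{S},\qquad S=\delta+\sum_{i=1}^K x_i,
\end{gather*}
with $a_k=0$ if $S=0$. The basic model has $\delta=0$, and $\delta>0$ is the barrier to entry that \cite{cheng} also allows. The utility of node $k$ is\footnote{The energy term is printed in several forms in \cite{cheng}. We follow its equation (6), which agrees with the gradient used in its proofs.}
\begin{gather*}
u_k(\bx)=\varphi_k(a_k)+\epsilon_k\sum_{i=1}^K x_i-\kappa_kx_k,\\
\varphi_k(a)=\rho_k\big(1-e^{-a/\rho_k}\big).
\end{gather*}
Here $\rho_k$, $\epsilon_k$, and $\kappa_k$ are the positive indices of efficiency, power consumption, and cost. We write $c_k=\kappa_k-\epsilon_k$, which may have either sign, and fix $U$ with $|u_k|\le U$ for all $k$.

\begin{proposition}\label{pr:util}
For each node $k$ and each $z\in[0,1]$, there is a constant $L$ such that, for every $\bx_{-k}$, the function $f=u_k(\cdot,\bx_{-k})$ is concave and satisfies
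\begin{gather}
f(w)\ge f(z)-L|w-z|\quad\text{for all } w\in[0,1].\label{eq:L}
\end{gather}
If $\delta>0$, then $L=1/\delta+|c_k|$ works for every $z$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:util}.
\end{proof}

\section{Problem Formulation}\label{sec:pf}
The game is repeated for $T$ rounds. In round $t$, the nodes choose their requests simultaneously, using fresh and independent private randomness. Node $k$ then observes $u_k(\bx^t)$ plus independent, centered Gaussian noise of fixed variance. Its regret against a request $z$ is
\begin{gather*}
R_k^T(z)=\sum_{t=1}^T\E\big[u_k(z,\bx_{-k}^t)-u_k(\bx^t)\big].
\end{gather*}
The regret proofs in \cite{cheng} also compare with a fixed request. Remark~\ref{rem:forms} treats the comparison with a best response in every round.

\subsection{Task Allocation Game}
\begin{definition}[Nash Equilibrium]
A profile $\bx$ is an $\varepsilon$-Nash equilibrium if $u_k(z,\bx_{-k})\le u_k(\bx)+\varepsilon$ for all $k$ and all $z\in[0,1]$. It is a Nash equilibrium if this holds with $\varepsilon=0$.
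\end{definition}

\begin{definition}[Degenerate Game]
The game is degenerate if $\delta=0$ and some node $k$ has $c_k=0$ while $c_j\ge1$ for all $j\ne k$.
\end{definition}
Degeneracy cannot occur with a barrier to entry, or with indices normalized to $(0,1]$.

\begin{proposition}\label{pr:exist}
There is a Nash equilibrium $\bx^*$ with total $S^*>0$. Its shares $a_k^*$ and marginal utilities
\begin{gather}
g_k=\frac{\partial u_k}{\partial x_k}(\bx^*)=\frac{(1-a_k^*)\varphi_k'(a_k^*)}{S^*}-c_k\label{eq:g}
\end{gather}
satisfy $g_k(z-x_k^*)\le0$ for all $k$ and all $z\in[0,1]$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:exist}.
\end{proof}

Fix such an $\bx^*$ and define
\begin{gather*}
\lambda_k=\frac1{\varphi_k'(a_k^*)},\qquad \Delta_k(\bx)=u_k(x_k^*,\bx_{-k})-u_k(\bx).
\end{gather*}
With these weights, all nodes have the same marginal reward at equilibrium. Moving shares between nodes then has no first-order effect on the weighted reward, and only favorable second-order terms remain.

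\begin{proposition}\label{pr:key}
Let the game be nondegenerate, with $\rho_k>1/2$ for all $k$. Then there is $\mu>0$ such that, for all $\bx\in[0,1]^K$,
\begin{gather}
\sum_{k=1}^K\lambda_k\Delta_k(\bx)\ge\mu\|\bx-\bx^*\|^2.\label{eq:key}
\end{gather}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

\begin{remark}\label{rem:social}
The theorem of \cite{evendar} needs a positively weighted sum of the utilities to be concave in the joint profile. For $\delta=0$, no weights achieve this. Otherwise the corresponding sum $H$ of the rewards $\varphi_k(a_k)$ would be concave and invariant under scaling. For interior $\bx,\bx'$ and $0<t<1$, this gives $H((\bx+t\bx')/2)\ge(H(\bx)+H(\bx'))/2$. Letting $t\to0$ yields $H(\bx)\ge H(\bx')$. So $H$ would be constant in the interior, although it is strictly concave in the shares.
\end{remark}

\section{Equilibrium Implementation via No-Regret Bandit Strategies}\label{sec:nr}
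We analyze each strategy for a single node. In round $t$, the node faces a function $f^t:[0,1]\to[-U,U]$, which may depend on the past but not on the node's current random draw. It plays $x^t$ and observes $r^t$, equal to $f^t(x^t)$ plus noise. Its regret is $R^T(z)=\sum_t\E[f^t(z)-f^t(x^t)]$. In the game, $f^t=u_k(\cdot,\bx_{-k}^t)$.

We write $\E_t$ for expectation given $f^t$ and all earlier rounds. Since $f^t$ is bounded and the noise is Gaussian, there is a constant $B$ with
\begin{gather*}
\E_t\big[(r^t)^2e^{|r^t|}\,\big|\,x^t\big]\le B.
\end{gather*}
Implied constants depend on $U$, $B$, $L$, and the fixed parameters of the strategy. In statements about the game, they also depend on the game.

\subsection{Bandit Gradient Ascent with Momentum}
\subsubsection{Strategy}
We state BGAM in unshifted coordinates. Fix $\nu,\sigma_0>0$ and $\beta\in[0,1)$. Put $\nu_t=\nu/\sqrt t$ and $\sigma=\sigma_0T^{-1/4}$, with $T$ large enough that $\sigma\le1/2$. Start from $y^1=1/2$ and $v^0=0$. In round $t$, draw a uniform sign $s^t\in\{-1,1\}$, play $x^t=y^t+\sigma s^t$, and update
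\begin{gather*}
v^t=\beta v^{t-1}+r^ts^t,\qquad y^{t+1}=P_{[\sigma,1-\sigma]}(y^t+\nu_tv^t),
\end{gather*}
where $P_I$ is the projection onto the interval $I$. The tuning in \cite{cheng} is one choice of $\sigma_0$.

\subsubsection{Regret Analysis}
\begin{proposition}\label{pr:bgam}
If every $f^t$ is concave and satisfies \eqref{eq:L} at $z$, then BGAM has $R^T(z)=\mathcal{O}(T^{3/4})$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:bgam}.
\end{proof}

\subsection{Lipschitz Bandit with Initialization}
\subsubsection{Strategy}
In each phase, $[0,1]$ is cut into $n$ equal intervals, called arms. Playing an arm means playing a uniform point in it. Given weights $\omega$ and a parameter $\gamma\in(0,1]$, put
\begin{gather*}
p[i]=(1-\gamma)\frac{\omega[i]}{\sum_j\omega[j]}+\frac\gamma n.
\end{gather*}
When arm $i$ returns $r$, its weight is multiplied by $\exp\big(\gamma r/(np[i])\big)$.

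Phase I uses a fixed number $n=N\ge2$ of arms, unit initial weights, and any $\gamma$. It plays each arm $\mathcal A$ times, for a total of $T_1=\mathcal AN<T$ rounds. From the sample means $\hat\mu[i]$, it computes
\begin{gather*}
\tilde L=N\max_i\big|\hat\mu[i+1]-\hat\mu[i]\big|+N\sqrt{2\ln(2NT)/\mathcal A}.
\end{gather*}
Phase II uses $n=N\lceil\tilde L^{2/3}T^{1/3}/N\rceil$ arms. Each starts with $N/n$ times the final weight of a Phase I arm; the assignment does not matter for the analysis. Arms are now drawn from $p$, with
\begin{gather}
\gamma=\min\Big\{1,\sqrt{n\ln n/((e-1)T)}\Big\}.\label{eq:gamma}
\end{gather}
This is the tuning behind the EXP3 bound of \cite{auer} that \cite{cheng} invokes.

\subsubsection{Regret Analysis}
\begin{proposition}\label{pr:lbwi}
If every $f^t$ satisfies \eqref{eq:L} at $z$, then LBWI has $R^T(z)=\mathcal{O}(\mathcal A\,T^{2/3}\ln^2T)$, uniformly in $\mathcal A$.
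\end{proposition}
\begin{proof}
See Appendix~\ref{app:lbwi}.
\end{proof}
For $L$-Lipschitz functions, both bounds hold uniformly in $z$. We take $\mathcal A$ to be fixed from now on. We can now state the main theorem.

\begin{proposition}\label{pr:main}
Let the game be nondegenerate, with $\rho_k>1/2$ for all $k$. Then $\bx^*$ is its unique Nash equilibrium. If each node follows BGAM or LBWI, in any combination, then
\begin{gather*}
\frac1T\sum_{t=1}^T\E\|\bx^t-\bx^*\|^2=\mathcal{O}(T^{-1/4}).
\end{gather*}
If all nodes follow LBWI, the rate is $\tilde{\mathcal{O}}(T^{-1/3})$. For arbitrary strategies with $R_k^T(x_k^*)\le o(T)$ for all $k$, the left side tends to zero.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The remaining remarks concern the scope of the theorem and are not needed for its proof. Appendix~\ref{app:suppl} verifies them.

\begin{remark}\label{rem:forms}
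The convergence that \cite{cheng} takes from \cite{evendar} concerns time averages, and Proposition~\ref{pr:main} implies it. The average profile tends to $\bx^*$, it is an $\varepsilon$-Nash equilibrium with $\varepsilon\to0$, and the average utilities tend to $u_k(\bx^*)$, all in probability. Moreover, when all nodes follow BGAM or LBWI, the regret against a best response in every round \cite[Eq.~(7)]{cheng} is also $\mathcal{O}(T^{3/4})$.
\end{remark}

\begin{remark}\label{rem:deg}
Consider a degenerate game with $c_1=0$ and all $\rho_k>1/2$. If $c_j>1$ for all $j\ne1$, there are infinitely many equilibria. Otherwise the equilibrium is unique, and under BGAM and LBWI the left side in Proposition~\ref{pr:main} still tends to zero. Thus, for $\rho_k>1/2$, convergence holds in every game with a unique equilibrium.
\end{remark}

\begin{remark}\label{rem:rho}
For small efficiency indices, absence of regret does not imply convergence. Take $K=2$, $\delta=0$, $\rho_k=1/10$, and $c_k=e^{-5}/4$. Play that alternates between $(1/2,1/2)$ and $(1/10,1/10)$ has no positive regret at even times. Yet neither profile, nor their average, is an equilibrium.
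\end{remark}

\section{Conclusion}\label{sec:concl}
We proved that BGAM and LBWI converge to the unique equilibrium of the task allocation game by comparing each node's play with a single request, its equilibrium one. Apart from concavity, the central inequality needs only the condition $-a\varphi_k''(a)<2\varphi_k'(a)$ on $[0,1]$, which is $\rho_k>1/2$ for these rewards. Whether the two particular strategies also converge for smaller efficiency indices is settled neither here nor in \cite{cheng}.

\section{Appendix}
\subsection{Proof of Proposition~\ref{pr:util}}\label{app:util}
Put $y=\delta+\sum_{i\ne k}x_i$. The share $w/(w+y)$ is concave and nondecreasing in $w$. This includes $y=0$, where it is the indicator of $w>0$. So $f$ is a concave nondecreasing function plus an affine function of slope $-c_k$. For $w\ge z$, this gives \eqref{eq:L} with $L=|c_k|$. For $w<z$, concavity gives
\begin{gather*}
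\frac{f(z)-f(w)}{z-w}\le\frac{f(z)-f(0)}{z}\le\frac{2U}z.
\end{gather*}
If $\delta>0$, then $|f'|\le1/\delta+|c_k|$. \qed

\subsection{Proof of Proposition~\ref{pr:exist}}\label{app:exist}
The function $F_k(a)=(1-a)\varphi_k'(P_{[0,1]}(a))$ is a continuous decreasing bijection of $\mathbb R$ with $F_k(1)=0$. For $s>0$, put
\begin{gather*}
x_k(s)=P_{[0,1]}\big(sF_k^{-1}(c_ks)\big).
\end{gather*}
As $s\to0$, we have $x_k(s)/s\to1$. Since $K\ge2$, the continuous function $\delta+\sum_kx_k(s)-s$ is positive for small $s$. It is negative for $s>\delta+K$, so it has a zero $S^*>0$. Let $x_k^*=x_k(S^*)$.

The number $g_k=(F_k(a_k^*)-c_kS^*)/S^*$ has the sign of $S^*F_k^{-1}(c_kS^*)-x_k^*$. Hence $g_k>0$ forces $x_k^*=1$, and $g_k<0$ forces $x_k^*=0$. This proves $g_k(z-x_k^*)\le0$. By concavity, $\bx^*$ is a Nash equilibrium. \qed

\subsection{Proof of Proposition~\ref{pr:key}}\label{app:key}
Fix $k$ and put
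\begin{gather*}
d=x_k-x_k^*,\qquad h=\sum_{j\ne k}(x_j-x_j^*),\qquad b=a_k-a_k^*.
\end{gather*}
Since $x_k=Sa_k$, $x_k^*=S^*a_k^*$, and $S=S^*+d+h$,
\begin{gather}
Sb=(1-a_k^*)d-a_k^*h.\label{eq:id}
\end{gather}
Let $\psi(w)=\varphi_k(x_k^*/w)$ for $w\in[x_k^*,\delta+K]$, with $\psi\equiv0$ if $x_k^*=0$. Then
\begin{gather*}
\Delta_k=\big[\psi(S^*+h)-\psi(S^*)\big]+\big[\varphi_k(a_k^*)-\varphi_k(a_k)\big]+c_kd.
\end{gather*}
The reward $\varphi_k$ is strongly concave on $[0,1]$. If $x_k^*>0$, then $\psi$ is strongly convex, because $a=x_k^*/w\le1<2\rho_k$ and
\begin{gather*}
\psi''(w)=\frac a{w^2}\Big(2-\frac a{\rho_k}\Big)e^{-a/\rho_k}.
\end{gather*}
Taylor's theorem, \eqref{eq:g}, and $g_kd\le0$ therefore give, for some $\mu_0>0$ independent of $\bx$,
\begin{align*}
\lambda_k\big[\psi(S^*+h)-\psi(S^*)\big]&\ge-a_k^*h/S^*+\mu_0(a_k^*h)^2,\\
\lambda_k\big[\varphi_k(a_k^*)-\varphi_k(a_k)\big]&\ge-b+\mu_0b^2,\\
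\lambda_kc_kd&=(1-a_k^*)d/S^*+\lambda_k|g_kd|.
\end{align*}
If $x_k^*=0$, the first line reads $0\ge0$. Adding the three lines and using \eqref{eq:id}, we obtain
\begin{gather}
\lambda_k\Delta_k\ge\Big(\frac S{S^*}-1\Big)b+\mu_0\big[b^2+(a_k^*h)^2\big]+\lambda_k|g_kd|.\label{eq:node}
\end{gather}

The last two terms add up to at least $\mu d^2$ for a constant $\mu>0$. If $a_k^*<1$, this follows from \eqref{eq:id} and $S\le\delta+K$. If $a_k^*=1$, then $\delta=0$ and every other node requests $0$, so $c_j\ge1/S^*\ge1$ for $j\neq k$ by Proposition~\ref{pr:exist}. Nondegeneracy then gives $g_k=-c_k\ne0$, and $|d|\ge d^2$ suffices.

Now sum \eqref{eq:node} over $k$. The first terms add up to
\begin{gather*}
\frac{S-S^*}{S^*}\Big(\sum_ka_k-\sum_ka_k^*\Big).
\end{gather*}
This is nonnegative, because the total share, which is $1-\delta/S$ for $S>0$ and $0$ for $S=0$, is nondecreasing in $S$. \qed

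\subsection{Proof of Proposition~\ref{pr:bgam}}\label{app:bgam}
Let $z'=P_{[\sigma,1-\sigma]}(z)$. Let $\ell^t$ be the affine function that agrees with $f^t$ at $y^t\pm\sigma$, and let $m^t$ be its slope. Then
\begin{gather*}
\E_tf^t(x^t)=\ell^t(y^t),\qquad\E_t[r^ts^t]=\sigma m^t.
\end{gather*}
We have $\ell^t(z')\ge f^t(w)$ for some $w$ within $3\sigma$ of $z$. Indeed, if $|z'-y^t|\ge\sigma$, concavity allows $w=z'$. Otherwise take the worse of the two points $y^t\pm\sigma$. By \eqref{eq:L}, it follows that $f^t(z)\le3L\sigma+\ell^t(y^t)+m^t(z'-y^t)$. Hence
\begin{gather}
R^T(z)\le3L\sigma T+\frac{\E Q}\sigma,\quad Q=\sum_{t=1}^Tr^ts^t(z'-y^t).\label{eq:Q}
\end{gather}
Substituting $r^ts^t=v^t-\beta v^{t-1}$ and summing by parts gives
\begin{align*}
Q={}&(1-\beta)\sum_tv^t(z'-y^t)+\beta\sum_tv^t(y^{t+1}-y^t)\\
&+\beta v^T(z'-y^{T+1}).
\end{align*}
Projection does not increase distances, so $|y^{t+1}-y^t|\le\nu_t|v^t|$ and
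\begin{gather*}
v^t(z'-y^t)\le\frac{(z'-y^t)^2-(z'-y^{t+1})^2}{2\nu_t}+\frac{\nu_t}2(v^t)^2.
\end{gather*}
Since $\nu_t$ decreases and $|z'-y^t|\le1$, the first fractions sum to at most $1/(2\nu_T)$. Thus
\begin{gather*}
Q\le\frac1{2\nu_T}+\sum_t\nu_t(v^t)^2+|v^T|.
\end{gather*}
Minkowski's inequality gives $\E(v^t)^2\le B/(1-\beta)^2$. So $\E Q\le\mathcal{O}(\sqrt T)$, and \eqref{eq:Q} proves the claim. \qed

\subsection{Proof of Proposition~\ref{pr:lbwi}}\label{app:lbwi}
Phase I costs at most $2U\mathcal AN$. Put $Z=\mathcal A^{-1}\sum_{t\le T_1}|r^t|$, so that $\E Z^2\le N^2B$. Any two sample means differ by at most $Z$. Hence the number $n\ge2$ of arms in Phase II satisfies
\begin{gather}
(T/\mathcal A)^{1/3}\le n\le\mathcal{O}\big((1+Z)T^{1/3}\ln T\big).\label{eq:n}
\end{gather}
In both phases, $p[i]\ge\gamma/n$, so round $t$ changes one log-weight by at most $|r^t|$. Any two initial log-weights of Phase II thus differ by at most $\mathcal AZ$.

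Condition on Phase I, and let sums run over Phase II. Write $\eta=\gamma/n$, $W^t=\sum_i\omega^t[i]$, and $q^t=\omega^t/W^t$. Let $m^t[i]$ be the mean of $f^t$ over arm $i$. Let $\hat r^t[i]$ equal $r^t/p^t[i]$ if arm $i$ is played and $0$ otherwise. Then $\E_t\hat r^t[i]=m^t[i]$ and $|\eta\hat r^t[i]|\le|r^t|$. The inequalities $\ln(1+w)\le w$ and $e^w\le1+w+w^2e^{|w|}$ give
\begin{gather*}
\E_t\ln\frac{W^{t+1}}{W^t}\le\eta\langle q^t,m^t\rangle+\eta^2B\sum_i\frac{q^t[i]}{p^t[i]}.
\end{gather*}
For an arm $j$ that contains $z$, we also have
\begin{gather*}
\ln\frac{W^{T+1}}{W^{T_1+1}}\ge\eta\sum_t\hat r^t[j]-\ln n-\mathcal AZ.
\end{gather*}
Combining the two bounds with $(1-\gamma)q^t\le p^t$ yields
\begin{gather*}
(1-\gamma)\E\sum_t\big(m^t[j]-\langle q^t,m^t\rangle\big)\le\frac{\ln n+\mathcal AZ}\eta+\gamma BT.
\end{gather*}
Now $f^t(z)\le(1-\gamma)m^t[j]+\gamma U+L/n$ by \eqref{eq:L}, while $\E_tf^t(x^t)\ge(1-\gamma)\langle q^t,m^t\rangle-\gamma U$. So the conditional regret of Phase II is at most
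\begin{gather*}
\frac{LT}n+(B+2U)\gamma T+\frac n\gamma(\ln n+\mathcal AZ).
\end{gather*}
By \eqref{eq:gamma}, $\gamma T\le\sqrt{nT\ln n}$ and $n/\gamma\le n+2\sqrt{nT}$. By \eqref{eq:n}, the bound is then $\mathcal{O}(\mathcal A(1+Z)^2T^{2/3}\ln^2T)$. Taking the expectation over Phase I finishes the proof. \qed

\subsection{Proof of Proposition~\ref{pr:main}}\label{app:main}
At a Nash equilibrium $\bx$, every $\Delta_k(\bx)$ is nonpositive, so \eqref{eq:key} forces $\bx=\bx^*$. Applying \eqref{eq:key} to each $\bx^t$, summing, and taking expectations gives
\begin{gather*}
\mu\sum_{t=1}^T\E\|\bx^t-\bx^*\|^2\le\sum_{k=1}^K\lambda_kR_k^T(x_k^*).
\end{gather*}
By Proposition~\ref{pr:util}, Propositions~\ref{pr:bgam} and~\ref{pr:lbwi} apply with $z=x_k^*$ and bound the right side as claimed. \qed

\subsection{Supplement to the Remarks}\label{app:suppl}
\emph{Remark~\ref{rem:forms}.} The average profile converges by Jensen's inequality. The average utilities converge because $u_k$ is bounded and continuous at $\bx^*$. Both other claims follow from
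\begin{gather}
u_k(z,\bx_{-k})-u_k(x_k^*,\bx_{-k})\le C\|\bx-\bx^*\|^2\label{eq:br}
\end{gather}
for all $z$ and $\bx$, with a constant $C$. If $a_k^*=1$, then $c_k<0$ and $x_k^*=1$ is a dominant request, so \eqref{eq:br} is clear. Suppose $a_k^*<1$. For $\bx$ near $\bx^*$, the function $u_k(\cdot,\bx_{-k})$ is uniformly strongly concave, and its slope at $x_k^*$ is $g_k+\mathcal{O}(\|\bx-\bx^*\|)$. Since $g_k(z-x_k^*)\le0$, maximizing the resulting quadratic upper bound in $z$ gives \eqref{eq:br}. Away from $\bx^*$, boundedness suffices.

\emph{Remark~\ref{rem:deg}.} If all $c_j>1$ for $j\ne1$, then $(x_1,0,\dots,0)$ is an equilibrium whenever $\max_{j\ne1}1/c_j\le x_1\le1$.

Otherwise, say $c_2=1$. The profile $\bx^*=(1,0,\dots,0)$ has the properties in Proposition~\ref{pr:exist}. Inequality \eqref{eq:node} does not use nondegeneracy, so
\begin{gather*}
\sum_k\lambda_k\Delta_k\ge\mu_0\sum_{j\ne1}a_j^2.
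\end{gather*}
Thus every equilibrium has $x_j=0$ for $j\ne1$. It also has $x_1=1$, since otherwise node $2$ would profit from a small request.

Let $\bar\E$ denote expectation averaged over the $T$ rounds. The same inequality and the regret bounds give $\bar\E x_j\le K\bar\E a_j\to0$ for $j\ne1$. Fix $z\in(0,1/2]$ and put $y=\sum_{j\ne2}x_j$. From $1/w\ge2-w$ and $\varphi_2(a)\ge a-a^2$, we get
\begin{gather*}
u_2(z,\bx_{-2})-u_2(\bx)\ge z(1-y)-5z^2-a_2.
\end{gather*}
Node $2$ has sublinear regret against $z$, so $\limsup_T\bar\E(1-x_1)\le5z$. Let $z\to0$.

\emph{Remark~\ref{rem:rho}.} Here $\varphi_k(a)-\varphi_k(1/2)\le e^{-5}\min\{a-1/2,\,1/10\}$. So $e^5$ times the gain from playing $z$ in two consecutive rounds is at most
\begin{gather*}
\frac z{z+1/2}-\frac12+\frac1{10}-\frac{2z-3/5}4=-\frac{(2z-1)^2}{4(2z+1)}\le0.
\end{gather*}
At a profile $(x,x)$ with $0<x<1$, each node has marginal utility $e^{-5}(1/x-1)/4>0$, so the profile is not an equilibrium.

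\end{document}
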